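\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=red]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\OT}{\operatorname{OT}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\DGW}{\mathcal D}
\newcommand{\Cov}{\mathcal N}
\newcommand{\Pair}[2]{\left\langle #1,#2\right\rangle}

\title[A midpoint proof of the empirical Gromov--Wasserstein rate]{A Midpoint Proof of the Empirical Rate for Even-Order Gromov--Wasserstein Functionals}
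\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Paliy's theorem that the plug-in estimator of an even-order Gromov--Wasserstein functional, for compactly supported measures on $\R^{d_x}$ and $\R^{d_y}$, has mean error $O(n^{-2/\max\{d,4\}})$, where $d=\min\{d_x,d_y\}$, with an extra logarithm when $d=4$. The proof rests on one deterministic inequality: the difference of two Gromov--Wasserstein values is at most the difference of two ordinary transport values with a common cost. We obtain it by minimizing the objective at the midpoint of two couplings and factoring a difference of squares. This replaces both the minimax representation in the original proof and the limiting argument along a path of marginals in the later proof of Leung, Okada, and Wong. A standard entropy estimate then gives the rate.
\end{abstract}

\maketitle

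\section{Introduction}

\subsection{Gromov--Wasserstein distance}

M\'emoli's Gromov--Wasserstein (GW) distance \cite{Memoli} compares measures on two different spaces by asking how well a coupling of them can preserve pairwise distances. For compactly supported probability measures $\mu$ on $\R^{d_x}$ and $\nu$ on $\R^{d_y}$, the $p$-th power of the $(p,q)$-GW distance is
\[
\inf_{\pi\in\Pi(\mu,\nu)}Q(\pi),
\qquad
Q(\pi):=\iint K(z,z')\,d\pi(z)\,d\pi(z').
\]
Here $\Pi(\mu,\nu)$ is the set of couplings, $z=(x,y)$, $z'=(x',y')$, and $K(z,z')=\bigl|\|x-x'\|^q-\|y-y'\|^q\bigr|^p$. We consider the even orders $(p,q)=(2r,2k)$, with integers $r,k\ge1$, and denote the infimum by $\DGW_{r,k}(\mu,\nu)$. The kernel is then the polynomial
\begin{equation}\label{eq:kernel}
K(z,z')=\bigl(\|x-x'\|^{2k}-\|y-y'\|^{2k}\bigr)^{2r}.
\end{equation}

How much does $\DGW_{r,k}$ change when $\mu$ and $\nu$ are replaced by empirical measures? For ordinary optimal transport there is a standard way to answer this \cite{ChizatEtAl,ManoleNilesWeed,HSM}. Kantorovich duality bounds the error by an empirical process indexed by dual potentials, and the entropy of the potentials gives the rate. The difficulty for GW is that $Q$ is quadratic and in general not convex, so the first of these steps is missing.

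Zhang, Goldfeld, Mroueh, and Sriperumbudur \cite{ZhangEtAl} supplied that step for $r=k=1$ through a variational formula. Paliy \cite{Paliy} obtained their rate for all $r$ and $k$. His proof centers the samples, splits $Q$ into a marginal part and a coupling part, diagonalizes the latter as a quadratic form in mixed moments, and uses Sion's minimax theorem to reach an inf--sup of transport problems.

Leung, Okada, and Wong treated $(p,q)=(2,1)$ by another variational formula \cite{LOW1}. They then treated all $p>0$ and $q\ge1$ without one \cite{LOW2}, and this is the work closest to ours. They linearize $Q$ at an optimal coupling, which leaves a quadratic remainder whose bound does not decay with the sample size. To remove it, they move from one pair of marginals toward the other in many small steps, solve a new GW problem at each step, let the mesh tend to zero, and pass to the endpoint in a second limit.

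We linearize $Q$ at the midpoint of two couplings, where there is no remainder. With a suitable choice of one coupling, this compares the two pairs of marginals in a single step.

\subsection{Notation}

For a compact metric space $S$, let $\cP(S)$ be its set of Borel probability measures and $C(S)$ its space of continuous real functions, with the supremum norm $\|\cdot\|_\infty$. For $\cF\subset C(S)$, the covering number $\Cov(\varepsilon,\cF)$ is the least number of closed $\varepsilon$-balls of $C(S)$ whose union contains $\cF$. We abbreviate $\int h\,d\sigma$ to $\Pair{\sigma}{h}$. The closed Euclidean unit balls of $\R^{d_x}$ and $\R^{d_y}$ are $B_x$ and $B_y$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $r,k,d_x,d_y$. Finally,
\[
\rho_n(d):=
\begin{cases}
n^{-1/2}, & d<4,\\
n^{-1/2}\log(en), & d=4,\\
n^{-2/d}, & d>4.
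\end{cases}
\]

\subsection{Main Result}

We prove the following statement, which is \cite[Theorem 1.1]{Paliy}.

\begin{theorem}\label{thm:main}
Fix integers $r,k,d_x,d_y\ge1$. Let $\mathcal X\subset\R^{d_x}$ and $\mathcal Y\subset\R^{d_y}$ be compact, and put $R:=\diam(\mathcal X)\vee\diam(\mathcal Y)$. Let $\widehat\mu_n$ and $\widehat\nu_n$ be the empirical measures of two independent i.i.d.\ samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ from $\mu\in\cP(\mathcal X)$ and $\nu\in\cP(\mathcal Y)$. Then, for all $n\ge1$,
\[
\E\bigl|\DGW_{r,k}(\mu,\nu)-\DGW_{r,k}(\widehat\mu_n,\widehat\nu_n)\bigr|
\lesssim R^{4kr}\rho_n(d_x\wedge d_y).
\]
\end{theorem}

\begin{remark}
The contribution of this note is the choice of coupling in Lemma~\ref{lem:midpoint}, which to our knowledge is new. The other ingredients are known. The linearized costs $c_\gamma$ below are those of \cite{LOW2}, and Proposition~\ref{prop:reduction} is a version of \cite[Proposition 2.1]{LOW2}. It is classical that a minimizer of a quadratic form over a convex set also solves the linearized problem; for GW see \cite{DLV}. The entropy argument for semiconcave potentials follows \cite{ChizatEtAl,ManoleNilesWeed}. The use of the $c$-transform to obtain the smaller dimension is due to Hundrieser, Staudt, and Munk \cite{HSM}, and was applied to finite-dimensional families of costs in \cite{ZhangEtAl,Paliy}.
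\end{remark}

\subsection{Proof Strategy}

After rescaling to the unit balls, the argument has three steps.
\begin{enumerate}[label=(\roman*), leftmargin=2.5em]
\item \emph{Minimize at the midpoint.}
Given a GW-optimal coupling $\pi'$ of $(\mu',\nu')$, choose $\pi\in\Pi(\mu,\nu)$ to minimize $Q\bigl(\frac{\pi+\pi'}2\bigr)$, and let $c$ be the derivative of $Q$ at that midpoint. Then $\pi$ is an optimal transport plan for $c$, and $Q(\pi)-Q(\pi')=\Pair{\pi-\pi'}{c}$ exactly.

\item \emph{Pass to potentials.}
Kantorovich duality for $c$ bounds the GW error by a single empirical process, indexed by functions $\varphi(x)+\varphi^c(y)$.

\item \emph{Cover the potentials.}
Each such function depends in a Lipschitz way on a polynomial $c$ of bounded degree and a semiconcave function $\varphi$ of $d_x\wedge d_y$ variables. This gives the entropy bound, and hence the rate.
\end{enumerate}

Section~\ref{sec:prelim} states the three textbook theorems we use, all of which are also used in \cite{Paliy} and \cite{LOW2}, and carries out (i). Section~\ref{sec:proof} carries out (ii) and (iii).

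\section{Background and preliminaries}\label{sec:prelim}

Throughout this section, $S$ and $T$ are compact metric spaces.

\subsection{Classical optimal transport}

For $c\in C(S\times T)$, $\mu\in\cP(S)$, $\nu\in\cP(T)$, and $\varphi\in C(S)$, put
\[
\OT_c(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\Pair{\pi}{c},
\qquad
\varphi^c(y):=\min_{x\in S}\{c(x,y)-\varphi(x)\}.
\]
The function $\varphi^c$ is continuous, and $\varphi(x)+\varphi^c(y)\le c(x,y)$ everywhere.

\begin{theorem}[Kantorovich duality {\cite[Proposition 1.11 and Theorem 1.39]{Santambrogio}}]\label{thm:kantorovich}
For all such $c,\mu,\nu$ there are $\varphi\in C(S)$ and $\psi\in C(T)$ with
\[
\varphi(x)=\min_{y\in T}\{c(x,y)-\psi(y)\}\quad(x\in S),
\qquad
\OT_c(\mu,\nu)=\Pair{\mu}{\varphi}+\Pair{\nu}{\varphi^c}.
\]
\end{theorem}

\subsection{Semiconcavity and covering numbers}

We call a function $f$ on a Euclidean ball \emph{$L$-semiconcave} when $\frac L2\|x\|^2-f(x)$ is convex. Covering such functions amounts to covering convex ones.

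\begin{theorem}[Bronshtein \cite{Bronshtein}; see {\cite[Corollary 2.7.10]{vdVW}}]\label{thm:bronshtein}
Let $\cF$ be a class of convex, $M$-Lipschitz functions from the closed unit ball of $\R^d$ to $[-M,M]$. Then $\log\Cov(\varepsilon,\cF)\le C_{d,M}\,\varepsilon^{-d/2}$ for all $\varepsilon>0$.
\end{theorem}

We use Dudley's entropy bound in its usual truncated form, which is \cite[Theorem 16]{LuxburgBousquet} combined with symmetrization.

\begin{theorem}[Dudley's bound]\label{thm:dudley}
Let $\cH\subset C(S)$ consist of functions with $\|h\|_\infty\le M$, and let $P_n$ be the empirical measure of $n$ independent draws from $P\in\cP(S)$. There is a universal constant $C$ such that, for $0<\delta\le M$,
\[
\E\sup_{h\in\cH}\bigl|\Pair{P-P_n}{h}\bigr|
\le C\left(\delta+\frac1{\sqrt n}\int_\delta^M\sqrt{\log\bigl(2\Cov(\varepsilon,\cH)\bigr)}\,d\varepsilon\right).
\]
\end{theorem}

\subsection{Linearization at a midpoint}

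In this subsection $K$ may be any continuous function on $(S\times T)^2$ with $K(z,z')=K(z',z)$. For a finite signed measure $\sigma$ on $S\times T$ and for $\gamma\in\cP(S\times T)$, put
\[
Q(\sigma):=\iint K\,d\sigma\,d\sigma,
\qquad
c_\gamma(z):=2\int K(z,z')\,d\gamma(z'),
\qquad
\DGW(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}Q(\pi).
\]
The cost $c_\gamma$ is continuous, and the symmetry of $K$ gives
\begin{equation}\label{eq:square}
Q(\gamma+\sigma)=Q(\gamma)+\Pair{\sigma}{c_\gamma}+Q(\sigma).
\end{equation}

\begin{lemma}[Midpoint comparison]\label{lem:midpoint}
For all $\mu,\mu'\in\cP(S)$ and $\nu,\nu'\in\cP(T)$ there is $\gamma\in\cP(S\times T)$ such that
\[
\DGW(\mu,\nu)-\DGW(\mu',\nu')\le\OT_{c_\gamma}(\mu,\nu)-\OT_{c_\gamma}(\mu',\nu').
\]
\end{lemma}

\begin{proof}
Choose $\pi'\in\Pi(\mu',\nu')$ minimizing $Q$. Then choose
\[
\pi\in\Pi(\mu,\nu)\quad\text{minimizing}\quad Q\Bigl(\frac{\pi+\pi'}2\Bigr),
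\qquad\text{and set}\quad\gamma:=\frac{\pi+\pi'}2.
\]
Both minimizers exist, since the sets of couplings are weakly compact and $Q$ is weakly continuous on $\cP(S\times T)$.

Let $\eta\in\Pi(\mu,\nu)$ and $0<t\le\frac12$. The measure $\pi+2t(\eta-\pi)$ lies in $\Pi(\mu,\nu)$, and its midpoint with $\pi'$ is $\gamma+t(\eta-\pi)$. By minimality and \eqref{eq:square},
\[
0\le Q\bigl(\gamma+t(\eta-\pi)\bigr)-Q(\gamma)=t\Pair{\eta-\pi}{c_\gamma}+t^2Q(\eta-\pi).
\]
Dividing by $t$ and letting $t\downarrow0$ gives $\Pair{\pi}{c_\gamma}\le\Pair{\eta}{c_\gamma}$. Thus $\Pair{\pi}{c_\gamma}=\OT_{c_\gamma}(\mu,\nu)$.

Now apply \eqref{eq:square} with $\sigma=\pm\frac12(\pi-\pi')$ and subtract. The quadratic terms cancel, leaving $Q(\pi)-Q(\pi')=\Pair{\pi-\pi'}{c_\gamma}$. Therefore
\begin{align*}
\DGW(\mu,\nu)-\DGW(\mu',\nu')
\le Q(\pi)-Q(\pi')
&=\OT_{c_\gamma}(\mu,\nu)-\Pair{\pi'}{c_\gamma}\\
&\le\OT_{c_\gamma}(\mu,\nu)-\OT_{c_\gamma}(\mu',\nu').\qedhere
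\end{align*}
\end{proof}

\begin{remark}
The coupling $\pi$ need not be GW-optimal, and it need not be close to $\pi'$. Only the symmetry and continuity of $K$ were used. Together with Theorem~\ref{thm:kantorovich}, the lemma therefore also gives the reduction \cite[Proposition 2.1]{LOW2} for all exponents $p,q>0$.
\end{remark}

\section{Proof of the main theorem}\label{sec:proof}

From now on $K$ is the kernel \eqref{eq:kernel}, so that $\DGW=\DGW_{r,k}$. Exchanging the two spaces leaves $K$ unchanged, so we may take $d:=d_x\le d_y$.

When $R=0$, both measures are point masses and the error vanishes. When $R>0$, pick $x_0\in\mathcal X$ and $y_0\in\mathcal Y$. The maps $x\mapsto(x-x_0)/R$ and $y\mapsto(y-y_0)/R$ send $\mathcal X$ into $B_x$ and $\mathcal Y$ into $B_y$. They induce a bijection of couplings and divide $K$ by $R^{4kr}$, for the population and empirical problems alike. It remains to bound the mean error by a constant times $\rho_n(d)$ when $\mu\in\cP(B_x)$ and $\nu\in\cP(B_y)$. We work on the whole of $Z:=B_x\times B_y$, whatever the supports of the measures.

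\subsection{Reduction to one class of potentials}

Fix $L=L(r,k,d_x,d_y)\ge1$ that bounds $2|K|$, $2\|\nabla_xK\|$, and $2\|\nabla_x^2K\|_{\mathrm{op}}$ on $Z\times Z$. Define
\begin{align*}
\cC&:=\{c_\gamma:\gamma\in\cP(Z)\},\\
\cF&:=\{\varphi\in C(B_x):\varphi\text{ is $L$-Lipschitz and $L$-semiconcave},\ \varphi(0)=0\},\\
\cH&:=\{h_{c,\varphi}:c\in\cC,\ \varphi\in\cF\},
\qquad\text{where } h_{c,\varphi}(x,y):=\varphi(x)+\varphi^c(y).
\end{align*}
These classes depend only on $r,k,d_x,d_y$.

\begin{proposition}\label{prop:reduction}
If $P,P'\in\cP(Z)$ have marginals $(\mu,\nu)$ and $(\mu',\nu')$, then
\[
\bigl|\DGW(\mu,\nu)-\DGW(\mu',\nu')\bigr|\le\sup_{h\in\cH}\bigl|\Pair{P-P'}{h}\bigr|.
\]
\end{proposition}

\begin{proof}
With $S=B_x$ and $T=B_y$, take $c=c_\gamma$ from Lemma~\ref{lem:midpoint}, and take $\varphi,\psi$ from Theorem~\ref{thm:kantorovich} for $\OT_c(\mu,\nu)$. By the choice of $L$, each function $x\mapsto2K((x,y),z')$ is $L$-Lipschitz and $L$-semiconcave on $B_x$. Both properties are preserved by averages, by adding constants, and by pointwise minima. They therefore pass to $c(\cdot,y)$ and then to $\varphi=\min_y\{c(\cdot,y)-\psi(y)\}$. Subtracting $\varphi(0)$ from $\varphi$ does not change $h:=h_{c,\varphi}$, so $h\in\cH$.

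The integral of $h$ against a measure depends only on the marginals of that measure. Hence $\OT_c(\mu,\nu)=\Pair{P}{h}$, while $h\le c$ gives $\OT_c(\mu',\nu')\ge\Pair{P'}{h}$. By Lemma~\ref{lem:midpoint},
\[
\DGW(\mu,\nu)-\DGW(\mu',\nu')\le\Pair{P-P'}{h}.
\]
Exchanging $P$ and $P'$ bounds the opposite difference.
\end{proof}

\subsection{Entropy bound and completion of the proof}

\begin{proposition}\label{prop:entropy}
Every $h\in\cH$ satisfies $\|h\|_\infty\le3L$, and
\[
\log\bigl(2\Cov(\varepsilon,\cH)\bigr)\lesssim\varepsilon^{-d/2}
\qquad(0<\varepsilon\le3L).
\]
\end{proposition}

\begin{proof}
The members of $\cC$ and of $\cF$ have supremum norm at most $L$, which gives the first claim. The minima of two functions differ by at most their uniform distance. So, for all $c,\tilde c\in C(Z)$ and $\varphi,\tilde\varphi\in C(B_x)$,
\[
\|h_{c,\varphi}-h_{\tilde c,\tilde\varphi}\|_\infty\le\|c-\tilde c\|_\infty+2\|\varphi-\tilde\varphi\|_\infty.
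\]
It follows that $\Cov(\varepsilon,\cH)\le\Cov(\varepsilon/3,\cC)\,\Cov(\varepsilon/3,\cF)$.

Each $c_\gamma$ is a polynomial of degree at most $4kr$. Thus $\cC$ lies in a ball of radius $L$ in a subspace of $C(Z)$ of finite dimension $J=J(r,k,d_x,d_y)$, and comparing volumes gives $\Cov(\varepsilon/3,\cC)\le(1+6L/\varepsilon)^J$.

The isometry $\varphi\mapsto\frac L2\|x\|^2-\varphi$ sends $\cF$ to a class of convex, $2L$-Lipschitz functions with values in $[-2L,2L]$. Theorem~\ref{thm:bronshtein} gives $\log\Cov(\varepsilon/3,\cF)\lesssim\varepsilon^{-d/2}$. Since also $\log2+J\log(1+6L/\varepsilon)\lesssim\varepsilon^{-d/2}$ on $(0,3L]$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The pairs $(X_i,Y_i)$ are i.i.d.\ with law $P:=\mu\otimes\nu$, and their empirical measure $P_n$ has marginals $\widehat\mu_n$ and $\widehat\nu_n$. The value $\DGW(\widehat\mu_n,\widehat\nu_n)$ is measurable, being the minimum over doubly stochastic $n\times n$ matrices of a continuous function of the matrix and the sample. Propositions~\ref{prop:reduction} and \ref{prop:entropy} and Theorem~\ref{thm:dudley} give
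\[
\E\bigl|\DGW(\mu,\nu)-\DGW(\widehat\mu_n,\widehat\nu_n)\bigr|
\le\E\sup_{h\in\cH}\bigl|\Pair{P-P_n}{h}\bigr|
\lesssim\delta+\frac1{\sqrt n}\int_\delta^{3L}\varepsilon^{-d/4}\,d\varepsilon
\]
for $0<\delta\le1$. Take $\delta=n^{-2/(d\vee4)}$. The integral is $\lesssim1$ if $d<4$, is $\lesssim\log(en)$ if $d=4$, and is $\lesssim\delta^{1-d/4}=n^{1/2-2/d}$ if $d>4$. In each case the right-hand side is $\lesssim\rho_n(d)$. Undoing the rescaling multiplies the error by $R^{4kr}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bronshtein}
E.~M. Bronshtein, \emph{$\varepsilon$-entropy of convex sets and functions}, Siberian Math. J. \textbf{17} (1976), 393--398.

\bibitem{ChizatEtAl}
L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X. Vialard, and G.~Peyr\'e, \emph{Faster Wasserstein distance estimation with the Sinkhorn divergence}, Advances in Neural Information Processing Systems \textbf{33} (2020).

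\bibitem{DLV}
T.~Dumont, T.~Lacombe, and F.-X. Vialard, \emph{On the existence of Monge maps for the Gromov--Wasserstein problem}, Found. Comput. Math. \textbf{25} (2025); arXiv:2210.11945.

\bibitem{HSM}
S.~Hundrieser, T.~Staudt, and A.~Munk, \emph{Empirical optimal transport between different measures adapts to lower complexity}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{60} (2024); arXiv:2202.10434.

\bibitem{LOW1}
P.~K. Leung, R.~Okada, and S.~L.-H. Wong, \emph{Sample complexity for the 2-Gromov--Wasserstein distance}, arXiv:2607.27514 (2026).

\bibitem{LOW2}
P.~K. Leung, R.~Okada, and S.~L.-H. Wong, \emph{The rate of convergence of empirical $(p,q)$-Gromov--Wasserstein distances}, arXiv:2611.26499 (2026).

\bibitem{LuxburgBousquet}
U.~von Luxburg and O.~Bousquet, \emph{Distance-based classification with Lipschitz functions}, J. Mach. Learn. Res. \textbf{5} (2004), 669--695.

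\bibitem{ManoleNilesWeed}
T.~Manole and J.~Niles-Weed, \emph{Sharp convergence rates for empirical optimal transport with smooth costs}, Ann. Appl. Probab. \textbf{34} (2024); arXiv:2106.13181.

\bibitem{Memoli}
F.~M\'emoli, \emph{Gromov--Wasserstein distances and the metric approach to object matching}, Found. Comput. Math. \textbf{11} (2011), 417--487.

\bibitem{Paliy}
V.~Paliy, \emph{Empirical convergence of even-order Gromov--Wasserstein functionals}, arXiv:2605.11108 (2026).

\bibitem{Santambrogio}
F.~Santambrogio, \emph{Optimal Transport for Applied Mathematicians}, Birkh\"auser, 2015.

\bibitem{vdVW}
A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

\bibitem{ZhangEtAl}
Z.~Zhang, Z.~Goldfeld, Y.~Mroueh, and B.~K. Sriperumbudur, \emph{Gromov--Wasserstein distances: entropic regularization, duality, and sample complexity}, Ann. Statist. \textbf{52} (2024); arXiv:2212.12848.

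\end{thebibliography}

\end{document}
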